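# HOW MANY STRINGS DOES ONE MORE OCCURRENCE CHANGE? LIMITS OF PAIRED COUNT INTERVENTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Count interventions test the learnability of a formal language by sampling $K$ strings from a probabilistic automaton, conditioned on a chosen event occurring exactly $N$ times. They keep the automaton fixed but draw a new corpus for each $N$. A stronger experiment would also keep most of the corpus. We ask how many strings must be replaced, in expectation, to turn an exact sample at count $N$ into an exact sample at count $N+1$. For automata with $n\ge20$ states and positive weights at least $w\le 1/4$, the worst-case answer is

$$\Theta\Big(\min\Big\{K,\;n\sqrt{K\log(1/w)}\Big\}\Big),$$

provided $N\le nK$ and $K\le w^{-n/20}$. Thus one extra occurrence can force a constant fraction of the corpus to change, whichever sampler is used. The obstruction requires strings with large counts. If every string contains at most $D$ events, we prove that $8D^3$ replacements suffice in expectation, for every distribution and corpus size. An example needs $D-1$. The bounded-count theorem does not require the log-concavity assumed in Efron's classical monotonicity theorem.

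## 1 INTRODUCTION

When a language model improves after seeing an event more often, we would like to credit the improvement to the extra occurrences. Snæbjarnarson et al. (2026) point out that observational comparisons do not justify this, because the generating automaton influences both frequency and difficulty. Their remedy is to fix the automaton and sample corpora with a prescribed count, which their binning semiring makes efficient.

This leaves a second source of variation, since the corpora at different counts consist of different strings. The natural improvement is a *paired intervention*: sample a corpus at count $N$, then replace a few strings to obtain a correctly distributed corpus at count $N+1$. Any change in a learner's performance could then be traced to those strings. The number of replacements also bounds how much the intervention can change any other statistic of the corpus.

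It is tempting to expect one replacement to suffice. It does when the number of events per string has a log-concave distribution (Efron, 1965). The count distribution of an automaton, however, can have gaps, periodicities and several decay rates.

We determine how far pairing can go with three results:

1. An explicit automaton on which every pairing replaces $\Omega(\min\{K,n\sqrt{K\log(1/w)}\})$ strings, in the parameter range stated in the abstract.
2. An upper bound for all deterministic probabilistic automata, which matches it in that range up to an absolute constant.
3. For bounded counts, an upper bound that depends on neither the corpus size nor the weights.

The bounds concern the existence of pairings, so the lower bound holds regardless of computation. We also give a five-state example, with one very small weight, in which one more occurrence changes 98% of the corpus.

## 2 LANGUAGE MODELS AND EVENT COUNTS

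A **deterministic probabilistic finite-state automaton** (DPFSA) starts in a state $q_\iota$. At each step it either stops or takes a transition and emits its symbol. The probabilities of these choices are its **weights**. We assume that every state is reachable and can reach a stop, so the automaton defines a distribution $p$ on strings.

An **$(n,w)$-automaton** is a DPFSA with at most $n$ states whose positive weights are all at least $w$. Throughout, $0<w\le1/4$, logarithms are natural, and constants in asymptotic notation are absolute.

Fix a set of **marked** transitions, such as those that emit a given symbol or leave a given state. The **count** $c(\sigma)$ of a string $\sigma$ is the number of marked transitions on its path. Write

$$Z_j=\mathbb P_{\sigma\sim p}(c(\sigma)=j),\qquad F_K(N)=\sum_{c_1+\dots+c_K=N}Z_{c_1}\cdots Z_{c_K}.$$

In a binning semiring of order above $N$, $F_K(N)$ is the $N$th coefficient of the $K$th power of the allsum. We call $N$ **feasible** if $F_K(N)>0$. For feasible $N$, the **count intervention** samples a corpus from

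$$\pi_N(\sigma_1,\dots,\sigma_K)=\frac{\prod_i p(\sigma_i)}{F_K(N)}\,\mathbb 1\Big\{\sum_i c(\sigma_i)=N\Big\}.\tag{1}$$

## 3 PAIRED INTERVENTIONS

For distributions $P,P'$ on $K$-tuples, let

$$W(P,P')=\inf\ \mathbb E\,\big|\{i:X_i\ne X'_i\}\big|,$$

where the infimum is over all couplings with $X\sim P$ and $X'\sim P'$. This is the Wasserstein distance for the Hamming metric.

**Definition 3.1** (Pairing Cost). If $N$ and $N+1$ are both feasible, the **pairing cost** is $W_{K,N}=W(\pi_N,\pi_{N+1})$.

We always have $1\le W_{K,N}\le K$. Every upper bound below assumes that both counts are feasible.

**Causal estimands.** Fix the automaton. Let $f$ give a learner's expected performance as a function of its corpus, so that the interventional estimand is $\mu_{\rm int}(N)=\mathbb E_{\pi_N}f$. If replacing one string changes $f$ by at most $\beta$, then

$$|\mu_{\rm int}(N+1)-\mu_{\rm int}(N)|\le\beta\,W_{K,N}.\tag{2}$$

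By Kantorovich–Rubinstein duality, $W_{K,N}$ is the smallest constant for which (2) holds for all such functions $f$.

## 4 PAIRING UNDER EVENT CONSTRAINTS

The theorems in this section are proved in App. B.

### 4.1 General Automata

**Theorem 4.1** (Lower Bound). *Let $n\ge20$ and $1\le K\le w^{-n/20}$. There are an $(n,w)$-automaton over three symbols, with the occurrences of one symbol marked, and an $N\le nK$ such that $N$ and $N+1$ are feasible and*

$$W_{K,N}\ \ge\ \frac1{120}\min\Big\{K,\ n\sqrt{K\log(1/w)}\Big\}.$$

The construction uses a modulus $m$ proportional to $n$. Ordinary strings have count $0$ or $m$. A rarely entered loop produces arbitrarily large counts, all congruent to $1$ modulo $m$.

If $N$ is a multiple of $m$, then either no string enters the loop or at least $m$ do. The latter costs a factor of about $w^{m^2}$, so the ordinary strings supply the whole count. At $N+1$, one string is forced into the loop. It then absorbs many occurrences, and the composition of the remaining strings changes.

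**Theorem 4.2** (Upper Bound). *For every $(n,w)$-automaton and every set of marked transitions,*

$$W_{K,N}=O\big(\sqrt{K\Lambda}\big),\qquad \Lambda=n^2\log\frac1w+n^2\log\Big(1+\frac N{nK}\Big)+n\log K.\tag{3}$$

Apart from two easy cases, the proof finds one product distribution under which both totals have probability $e^{-O(\Lambda)}$. The main difficulty is to hit a total exactly without assuming aperiodicity or strong connectivity.

**Corollary 4.3** (Worst-Case Pairing Cost). *Let $n\ge20$ and $1\le K\le w^{-n/20}$. The supremum of $W_{K,N}$ over $(n,w)$-automata, marked sets and $N\le nK$ is*

$$\Theta\Big(\min\Big\{K,\ n\sqrt{K\log(1/w)}\Big\}\Big).$$

Indeed, $\Lambda=O(n^2\log(1/w))$ in this range. Within it, one occurrence can change a constant fraction of the corpus exactly when $K=O(n^2\log(1/w))$. Taking $w=1/4$ and $K=\lfloor4^{n/20}\rfloor$ also shows that the cost can be exponential in the number of states, even with all positive weights at least $1/4$.

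### 4.2 Bounded Counts

When counts are bounded, the dependence on corpus size disappears.

**Theorem 4.4** (Bounded Counts). *Let $p$ be any distribution on strings with counts in $\{0,\dots,D\}$. Let $k$ be the number of distinct positive differences between counts of positive probability. For all $K$ and $N$,*

$$W_{K,N}\le4k(k+1)D\le8D^3.$$

If no marked transition lies on a cycle, then $D<n$. The cost is then at most $8n^3$, however small the weights and however unlikely the requested total.

## 5 CASE STUDIES IN THREE SETTINGS

**One state.** If a one-state automaton has a marked transition, its count is geometric and hence log-concave. By Efron's theorem, the vector of per-string counts is stochastically increasing in its sum. A monotone coupling changes one coordinate, so $W_{K,N}=1$.

**Three counts.** Let $D\ge3$ and $K\ge D-1$. Take a chain automaton generating the empty string, $\mathsf a^{D-1}$ and $\mathsf a^D$, and count $\mathsf a$. Set $N=D(D-2)$.

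Reducing modulo $D$ shows that a corpus at count $N$ has no copy of $\mathsf a^{D-1}$. Reducing modulo $D-1$ shows that a corpus at count $N+1=(D-1)^2$ has exactly $D-1$ copies. With Thm. 4.4, this gives

$$D-1\le W_{K,N}\le48D.$$

The linear dependence on $D$ for bounded $k$ is therefore optimal.

**Five states.** Count $\mathsf a$ in the language model

$$p(\mathsf b)=0.99-\varepsilon,\qquad p(\mathsf{aa})=0.01,\qquad p(\mathsf c\,\mathsf a^{2j+1})=\varepsilon2^{-j-1}\quad(j\ge0).$$

A five-state DPFSA generates it. Fix $K$ and let $\varepsilon\to0$.

At count $2K$, the corpus converges to $K$ copies of $\mathsf{aa}$. At count $2K+1$, exactly one string starts with $\mathsf c$ in the limit. If $B$ of the others are $\mathsf{aa}$, that string has $j=K-B$. The probability of $B$ is therefore proportional to $\binom{K-1}{B}0.02^B\,0.99^{K-1-B}$, so $B\sim\mathrm{Bin}(K-1,2/101)$. Consequently, $W_{K,2K}\ge0.98K$ for sufficiently small $\varepsilon$.

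For large $K$, one more $\mathsf a$ thus takes $\mathsf b$ from being absent to making up about 98% of the strings. A learner could improve sharply between these two counts simply because it now sees $\mathsf b$.

## 6 RELATED WORK

The intervention (1), its sampler and the estimand $\mu_{\rm int}$ are due to Snæbjarnarson et al. (2026). Their results concern one count at a time. Ours concern the joint distributions compatible with those marginals.

The closest probabilistic result is Efron's (1965) monotonicity theorem for log-concave variables. Related work asks whether conditioned random trees can be grown one vertex at a time. This is possible for some families (Luczak & Winkler, 2004) and impossible in general (Janson, 2006). Heng et al. (2020) study local updates for Bernoulli variables conditioned on their sum. We know of no earlier bound for arbitrary bounded counts that is independent of both $K$ and the distribution.

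Thm. 4.4 is also a sampling analogue of sensitivity theorems in integer programming, which bound the movement of an *optimal solution* when the right-hand side changes (Cook et al., 1986; Eisenbrand & Weismantel, 2020). Here we must move an entire distribution.

Several of our tools are classical. Exchanging coordinates between two configurations is standard in the analysis of knapsack samplers (Morris & Sinclair, 2004). Comparing a conditioned law with an exponential tilt follows Csiszár (1984), and Marton's (1986) inequality turns that comparison into a coupling. What we add in Thm. 4.2 is the uniform estimate in terms of $n$ and $w$. Its Step 2 uses the Steinitz ordering argument, as in Eisenbrand & Weismantel (2020). A single summand absorbing an excess is known as condensation (Janson, 2012). Our example uses a congruence to switch it on between consecutive totals.

## 7 CONCLUSION

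With bounded counts, neighbouring interventions can share all but a constant expected number of strings. With marked cycles, they may have to differ in a constant fraction of the corpus. Fixing the automaton is therefore not enough to make a small change in frequency a small change in the data.

**Limitations.** Cor. 4.3 is a worst-case statement. It does not describe typical random automata, and we do not claim tightness for $K>w^{-n/20}$ or $N>nK$. For bounded counts with unrestricted $k$, a gap between $D$ and $D^3$ remains. We do not bound the time needed to sample our couplings.

## A PRELIMINARIES

We use three classical facts.

**Marton's inequality** (Marton, 1986). If $P$ is a product distribution on $K$ coordinates and $P(E)>0$, then

$$W(P(\cdot\mid E),P)\le\sqrt{\tfrac K2\log(1/P(E))}.$$

**Symmetric chains** (de Bruijn et al., 1951). The subsets of an $m$-element set can be partitioned into chains under inclusion, each having one set of every size $j,j+1,\dots,m-j$ for some $j$.

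**Sums of uniforms.** A sum $Y$ of independent centred continuous uniform variables has a symmetric log-concave density. Hence $\mathbb P(|Y|<r)/r$ is nonincreasing in $r>0$. This conclusion also holds for the empty sum.

We also make two observations about (1).

First, given their counts, the strings are independent, with laws that do not depend on $N$. A coupling of count vectors therefore lifts to a coupling of corpora that uses the same string wherever the counts agree. So it suffices to couple count vectors, and we also write $\pi_N$ for their law.

Second, replacing $Z_j$ by a constant multiple of $Z_jz^j$, for any $z>0$, leaves $\pi_N$ unchanged.

The **length** of a string will mean its number of steps, including the stop. In an $(n,w)$-automaton, a generated string of length $\ell$ has probability at least $w^\ell$.

## B PROOFS

### B.1 Proof of Theorem 4.1

**The automaton.** Let $m=\lfloor n/4\rfloor$. Then $m\ge5$, $m\ge n/5$ and $K\le w^{-m/4}$. We mark $\mathsf a$. The initial state has three branches.

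- With probability $1/4$, it emits $\mathsf a^m$ along a chain of $m$ states and stops.
- With probability $1/2$, it emits $\mathsf b$, moves to the last state of that chain, and stops.
- With probability $1/4$, it emits $\mathsf c$ and enters a chain of $m$ gate states.

Each gate state stops with probability $1-w$ and advances with probability $w$. Advancing emits $\mathsf c$, except at the last gate state, which emits $\mathsf a$ and enters a cycle of $m$ states. The entry state of the cycle stops with probability $1/2$. Otherwise the automaton goes once around the cycle, emitting $\mathsf a^m$.

There are $3m+1\le n$ states, and all positive weights are at least $w$. With $\varepsilon=w^m/4$,

$$Z_0=\tfrac34-\varepsilon,\qquad Z_m=\tfrac14,\qquad Z_{1+mj}=\varepsilon2^{-j-1}\quad(j\ge0).$$

Multiply each $Z_c$ by $2^{c/m}/(5/4-\varepsilon)$. Counts $0$ and $m$ now have weights $1-\theta$ and $\theta$, where $2/5\le\theta\le1/2$. Every count $1+mj$ has the same weight $\varepsilon'\le\varepsilon$. Call strings with these latter counts *long*, and let $B$ be the number of strings of count $m$.

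**The total.** Set

$$t=\tfrac14\min\big\{K,\ m\sqrt{K\log(1/w)}\big\},\qquad M=\lfloor\theta K+t\rfloor,\qquad N=mM.$$

Since $M\le K$, both totals are feasible and $N\le nK$. It suffices to prove $W_{K,N}\ge t/6$. As $W_{K,N}\ge1$, we may assume $t\ge4$.

At either total, a long string has at most $K+1$ possible counts. The count vectors with exactly $g$ long strings thus have combined weight at most $\xi^g$, where

$$\xi=K(K+1)\varepsilon'\le w^{m/2}.$$

Moreover, $g$ is congruent to the total modulo $m$.

**At total $N$.** If $g=0$, then $B=M$. The standard entropy lower bound for a binomial probability, together with $D_{\rm KL}(u\|\theta)\le(u-\theta)^2/(\theta(1-\theta))$, shows that this case has weight

$$\mathbb P(\mathrm{Bin}(K,\theta)=M)\ge\frac1{K+1}\exp\Big(-\frac{t^2}{K\theta(1-\theta)}\Big)\ge\frac{w^{0.27m^2}}{K+1}.$$

All other vectors have $g\ge m$ and combined weight at most $2w^{m^2/2}$. The ratio of the latter weight to the former is at most $4w^{0.23m^2-m/4}\le0.1$. Hence $\pi_N(B=M)\ge0.9$.

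**At total $N+1$.** If $g=1$, the count of the long string is determined by $B$. So $B$ has law $\mathrm{Bin}(K-1,\theta)$ conditioned to be at most $M$. A median of this binomial is at most $\theta K+1\le M$. The case $g=1$ therefore has weight at least $K\varepsilon'/2$, and within it $B\le\theta K+1$ with probability at least $1/2$.

All other vectors have combined weight at most $2\xi^{m+1}$. Relative to the case $g=1$, this is at most $4(K+1)\xi^m\le0.1$. Hence $\pi_{N+1}(B\le\theta K+1)\ge0.45$.

In any coupling, these two events occur together with probability at least $0.35$. When they do, at least $M-\theta K-1\ge t-2\ge t/2$ strings differ. Thus $W_{K,N}\ge0.175\,t\ge t/6$. ∎

### B.2 Three Lemmas for Marked Cycles

In this subsection, suppose a marked transition lies on a cycle. Fix a simple cycle $\gamma$ with $h\ge1$ marked transitions, so $h\le n$.

Let $H_{qr}$ be the probability that a run from $q$ takes a marked transition and that the first such transition leads to $r$. The matrix $H$ is substochastic. Let $\rho$ be its spectral radius. Every diagonal entry of $H^j$ is at most $\rho^j$. Going around $\gamma$ from the endpoint of one of its marked transitions therefore gives

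$$w^n\le\rho^h\le1.\tag{4}$$

**Lemma B.1** (Count Probabilities). *For every integer $j\ge0$:*

*(i) $Z_j\le\big(3(1+j/n)\big)^n\rho^{\,j-n}$.*

*(ii) Some $i\in[j,j+n)$ satisfies $Z_i\ge w^{3n}\rho^{\,j}$.*

*Proof.* The probability of at least $j$ events from $q$ is $(H^j\mathbf1)_q$.

For (i), split a $j$-step walk in $H$ at its last visit to its starting state, and repeat from the next state. This yields a simple path with some number $l<n$ of edges, together with $l+1$ closed walks of total length $j-l$. There are $\binom jl$ choices for their lengths. For each choice, the closed walks contribute at most $\rho^{j-l}$. The simple paths have total weight at most $1$. Finally,

$$\sum_{l\le n}\binom jl\le\binom{j+n}n\le\big(3(1+j/n)\big)^n.$$

For (ii), some row sum of $H^j$ is at least $\rho^j$. The corresponding state is reached by a path of probability at least $w^n$, so $\mathbb P(c\ge j)\ge w^n\rho^j$. After the $j$th event, the run stops within $n$ steps with probability at least $w^n$. Hence $\mathbb P(j\le c<j+n)\ge w^{2n}\rho^j$. Now use $1/n\ge w^n$. ∎

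Let $c_0$ be the smallest possible count. Deleting cycles shows that a string of length at most $n$ attains it, so $c_0<n$. We call this string the *filler*. The **excess** of a string is its count minus $c_0$. Let $\alpha$ be the smallest positive excess and $\Gamma$ the greatest common divisor of all excesses.

Some string of excess $\alpha$ has length at most $2n$. To see this, take any string of excess $\alpha$. Each prefix exceeds the minimum count needed to reach its endpoint by either $0$ or $\alpha$. Otherwise, replacing it by a minimum-count prefix would give an excess that is negative or strictly between $0$ and $\alpha$. A shortest such string never visits a state twice with the same count, so it visits each state at most twice. In particular, $\alpha\le2n$.

**Lemma B.2** (Exact Filling). *Let $b\in\{\alpha,h\}$, and let $R\in[3nb,4nb]$ be a multiple of $\Gamma$. There is a list of strings with total excess $R$ and total length $O(n^2)$. It can be chosen with at most $6n$ strings, and with at most $h+1$ strings if $b=h$.*

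*Proof.* We first show that any multiple $R'$ of $\Gamma$ is congruent modulo $b$ to the total excess of at most $b$ strings of total length at most $nb$.

Let $Q$ be the state set, and form a graph on $(Q\cup\{\circ\})\times\mathbb Z_b$. Transitions act on the first coordinate, and marked transitions add $1$ to the second. A stop moves to $\circ$ and subtracts $c_0$. From $\circ$, an edge leads to $q_\iota$ without changing the residue.

Walks from $(\circ,0)$ to $(\circ,R')$ correspond to lists of strings with total excess congruent to $R'$. Such a walk exists, because the excesses generate the subgroup of $\mathbb Z_b$ generated by $\Gamma$. A shortest one repeats no vertex. It therefore uses at most $b$ strings and $nb$ automaton steps, and its excess lies in $[0,nb]$.

For $b=\alpha$, take $R'=R$. Make up the remainder with at most $4n$ strings of excess $\alpha$ and length at most $2n$.

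For $b=h$, choose a string of length at most $2n$ that visits $\gamma$. Let $x\le2n$ be its excess, and take $R'=R-x$. The remainder is a nonnegative multiple of $h$ and at most $4nh$. Supply it by inserting at most $4n$ copies of $\gamma$ into the chosen string. ∎

**Lemma B.3** (Repair). *Let $K\ge30n$, and let $N'\in\{N,N+1\}$ be feasible with $N'-Kc_0\ge4n\alpha$. For every $0\le s\le N'$,*

$$F_K(N')\ge e^{-O(\Lambda)}\rho^{\,N'-s}F_{K-1}(s).$$

*Proof.* Take a count vector $(c_1,\dots,c_{K-1})$ of positive probability and sum $s$, and put $x_i=c_i-c_0$. We change $O(n)$ entries and append one entry to reach the sum $N'$.

**Choosing entries.** We choose a modulus $b$, an index set $J_0$ and a pool of further indices.

- *Case 1: at least $6n$ indices have $x_i\le h$.* Let $J_0$ consist of $6n$ of them, and put $b=\min\{\alpha,h\}$. The pool consists of all other indices with positive excess.
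- *Case 2: otherwise.* At least $(K-1)/2\ge14n$ indices have $c_i\le2N'/(K-1)$. At least $8n$ of these have $x_i>h$. Let $J_0$ consist of $h+1$ of the latter, let the rest of them form the pool, and put $b=h$.

In both cases, every pool index has excess at least $b$. Take pool indices one at a time until their excesses sum to at least $5nb$ or the pool is empty. Call the resulting set $J_1$, and put $J=J_0\cup J_1$. Then $|J_1|\le5n$ and $|J|\le11n$.

The entries in $J$ and the appended entry must together supply the excess

$$\Delta=N'-Kc_0-\sum_{i\notin J}x_i=N'-s-c_0+\sum_{i\in J}x_i.$$

This is a multiple of $\Gamma$, because $N'$ is feasible. If the threshold $5nb$ was reached, the second expression gives $\Delta\ge4nb$. Otherwise we are in Case 1 and all excesses outside $J$ vanish. The first expression then gives $\Delta\ge4n\alpha\ge4nb$.

**Replacing them.** Apply Lemma B.1(ii) with $j=c_0+\Delta-4nb$, and append the count it provides. The excess still needed is a multiple of $\Gamma$ in $[3nb,4nb]$. Supply it on $J$ using Lemma B.2, padding with fillers. The new vector has sum $N'$, and its probability divided by that of the old vector is at least

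$$w^{O(n^2)}\,\rho^{\,N'-s}\prod_{i\in J}\frac{\rho^{x_i}}{Z_{c_i}}.\tag{5}$$

**Bounding the product.** The trivial bound $Z_{c_i}\le1$ and Lemma B.1(i) give, respectively,

$$Z_{c_i}\rho^{-x_i}\le\rho^{-x_i}\qquad\text{and}\qquad Z_{c_i}\rho^{-x_i}\le\big(3(1+c_i/n)\big)^n\rho^{-n}.$$

Use the first bound for all but the last index of $J_1$, and also for $J_0$ in Case 1. These excesses sum to at most $11nh$. By (4), they contribute at most $w^{-11n^2}$.

Use the second bound for the last index of $J_1$, if there is one. It contributes at most $(3(1+N'/n))^nw^{-n^2}=e^{O(\Lambda)}$.

In Case 2, also use the second bound for $J_0$. Since $h+1\le2h\le2n$, its contribution is at most

$$\Big(3+\frac{6N'}{n(K-1)}\Big)^{2n^2}\rho^{-2nh}=e^{O(\Lambda)}.$$

Thus (5) is at least $e^{-O(\Lambda)}\rho^{N'-s}$. The old vector is determined by the new vector, the set $J$ and the old entries on $J$. Each new vector therefore has at most $(K(N+2))^{O(n)}=e^{O(\Lambda)}$ preimages. Summing over the old vectors proves the lemma. ∎

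### B.3 Proof of Theorem 4.2

**Step 1: a common tilt.** Since both totals are feasible, the possible counts in $[0,N+1]$ include one that is at most $N/K$ and one that is at least $(N+1)/K$. Hence there is a $z>0$ for which the distribution

$$\nu_j=Z_jz^j/\zeta\quad(0\le j\le N+1),\qquad\zeta=\sum_{j\le N+1}Z_jz^j,$$

has mean $(N+\frac12)/K$. Let $S$ be the sum of $K$ independent draws from $\nu$. Apart from two easy cases, we will prove

$$\mathbb P(S=N')=F_K(N')\,z^{N'}\zeta^{-K}\ge e^{-O(\Lambda)}\qquad\text{for }N'\in\{N,N+1\}.\tag{6}$$

Conditioning these draws on $S=N'$ gives $\pi_{N'}$. So (6), Marton's inequality and the triangle inequality imply the theorem.

Since $0\le S\le K(N+1)$ and $\mathbb ES=N+\frac12$,

$$\mathbb P(S\le N)\ge\frac1{2(N+1)},\qquad\mathbb P(S>N)\ge\frac1{2K(N+1)}.$$

Draw two independent vectors from $\nu^K$, and change the first into the second one coordinate at a time. With probability at least $1/(4K(N+1)^2)$, the sum starts at most $N$ and ends above $N$. On this event, one of the $K$ steps crosses the threshold.

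At any fixed step, the sum $s$ of the unchanged coordinates, the old entry $j_-$ and the new entry $j_+$ are independent. At most $(N+2)^3$ triples describe a crossing. By averaging, some triple with

$$s+j_-\le N<s+j_+$$

has probability at least $\eta=1/(4K^2(N+2)^5)\ge e^{-O(\Lambda)}$. Dropping the factor for one of the two entries gives

$$F_{K-1}(s)\,Z_j\,z^{s+j}\ge\eta\,\zeta^K\qquad\text{for both }j\in\{j_-,j_+\}.\tag{7}$$

For either choice of $N'$, we have $j_-\le N'-s\le j_+$.

**Step 2: no marked transition lies on a cycle.** Deleting cycles now preserves counts. So every possible count $c$ satisfies $c<n$ and $Z_c\ge w^n$.

Choose $j\in\{j_-,j_+\}$ with $z^{s+j}\le z^{N'}$, and put $N_0=s+j$. Then $|N_0-N'|\le n$, and (7) gives $F_K(N_0)z^{N'}\ge\eta\zeta^K$.

Fix a possible count vector $y$ with sum $N'$, and take any possible vector $x$ with sum $N_0$. Choose a smallest index set $J$ such that $\sum_{i\in J}(y_i-x_i)=N'-N_0$. No nonempty subset of these differences sums to zero.

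Order the differences by taking a positive one when the running sum is at most zero, and a negative one otherwise. If the required sign runs out, the remaining terms move monotonically to $N'-N_0$. The partial sums are thus distinct and lie in $[-n,n]$, so $|J|\le2n$.

Replacing $x_i$ by $y_i$ on $J$ reaches the sum $N'$ and multiplies the probability by at least $w^{2n^2}$. Each resulting vector has at most $(2Kn)^{O(n)}$ preimages. Hence $F_K(N')\ge e^{-O(\Lambda)}F_K(N_0)$, which proves (6).

**Step 3: a marked transition lies on a cycle.** We first dispose of the two easy cases. If $K<30n$, then $W_{K,N}\le K\le\sqrt{30nK}$. If $N-Kc_0<4n\alpha$, each count vector at either total has at most $4n$ entries different from $c_0$. Then $W_{K,N}\le\min\{K,8n\}\le\sqrt{8nK}$.

Otherwise, Lemma B.3 applies to both totals. Choose $j\in\{j_-,j_+\}$ with $(\rho z)^j\le(\rho z)^{N'-s}$. Since $j\le N+1$, Lemma B.1(i) and (4) give $\rho^j\ge e^{-O(\Lambda)}Z_j$. Therefore

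$$F_K(N')z^{N'}\ge e^{-O(\Lambda)}F_{K-1}(s)\,z^s(\rho z)^{N'-s}\ge e^{-O(\Lambda)}F_{K-1}(s)\,Z_j\,z^{s+j}.$$

Together with (7), this proves (6). ∎

### B.4 Proof of Theorem 4.4

We first treat uniform distributions on a box, and then reduce the general case to it.

**Lemma B.4** (Central Slices of a Box). *Let $I\subseteq\{1,\dots,D\}$ be nonempty with $|I|\le k$. For positive integers $L_d$, consider the box*

$$\prod_{d\in I}\Big\{-\frac{L_d-1}2,\ -\frac{L_d-3}2,\ \dots,\ \frac{L_d-1}2\Big\}.$$

*Suppose its two slices $\sum_d d\,u_d=\pm\frac12$ are nonempty. Their uniform distributions have a coupling with expected $\ell_1$ distance at most $4k(k+1)D$.*

*Proof.* Choose $a\in I$ with $L=L_a$ largest, and put $\delta=kD$. The box has $\ell_1$ diameter at most $kL$, so we may assume $L>2\delta$.

**Relaxing the constraint.** For a choice $v=(u_d)_{d\ne a}$ of the other coordinates, put

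$$y_\pm(v)=\frac1a\Big(\pm\frac12-\sum_{d\ne a}d\,v_d\Big).$$

Let $V_\pm$ be the set of choices with $y_\pm(v)\in\mathbb Z+(L-1)/2$. Take $v^\pm$ uniform on $V_\pm$, and write $y_\pm=y_\pm(v^\pm)$. Conditioned on the event $E_\pm=\{|y_\pm|<L/2\}$, the point $(v^\pm,y_\pm)$ is uniform on the corresponding slice. Negation exchanges the two sets $V_\pm$ and the two slices, so $\mathbb P(E_+)=\mathbb P(E_-)$.

**Coupling the relaxed variables.** Membership in $V_\pm$ depends only on the coordinates modulo $a$. Given these residues, the $v_d^\pm$ are independent and uniform on arithmetic progressions of step $a$.

Sample both residue vectors. Independently of them, draw independent continuous uniforms $U_d$ on $[-L_d/2,L_d/2]$. Choose both $v_d^+$ and $v_d^-$ at the same quantile as $U_d$.

Extend the span of either progression by $a/2$ at each end. The endpoints of this interval are within $a/2$ of $\pm L_d/2$. Its point at the chosen quantile is therefore within $a/2$ of $U_d$, and it is also within $a/2$ of $v^\pm_d$. Hence $|v_d^\pm-U_d|\le a$. With $Y=-\sum_{d\ne a}d\,U_d/a$, we obtain

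$$|y_\pm-Y|\le(k-1)D+\tfrac12\le\delta.$$

**Restoring the constraint.** Let $E_0=\{|Y|<L/2-\delta\}$. Then

$$E_0\subseteq E_\pm\subseteq\{|Y|<L/2+\delta\}.$$

By the fact about sums of uniforms in App. A,

$$\lambda:=\frac{\mathbb P(E_0)}{\mathbb P(E_\pm)}\ge\frac{L-2\delta}{L+2\delta}\ge1-\frac{4\delta}L.$$

With probability $\lambda$, sample the two points jointly, conditioned on $E_0$. Otherwise sample them independently, conditioned on $E_+\setminus E_0$ and $E_-\setminus E_0$ respectively. Both marginals are correct.

In the first case, the distance is at most $2a(k-1)+2\delta\le4kD$. In the second, it is at most $kL$. The expected distance is thus at most $4kD+4k\delta=4k(k+1)D$. ∎

*Proof of Theorem 4.4.* Draw independent count vectors $X\sim\pi_N$ and $X'\sim\pi_{N+1}$, and condition on all the unordered pairs $\{X_i,X'_i\}$. It suffices to couple the two conditional laws, since averaging over the pairs restores the marginals $\pi_N$ and $\pi_{N+1}$.

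Give each index with $X_i\ne X'_i$ the weight $d_i=|X_i-X'_i|$, and let $T$ be the total weight. Encode a vector by the set of these indices at which it takes the larger value. Exchanging $X_i$ with $X'_i$ preserves $\prod_iZ_{X_i}Z_{X'_i}$. So the conditional law of $X$ is uniform on the sets of weight $(T-1)/2$, and that of $X'$ is uniform on the sets of weight $(T+1)/2$.

Group the indices by weight. There are at most $k$ groups. Partition the subsets of each group into symmetric chains. Choosing one chain per group then partitions all index sets into products of chains.

Within one product, let $u_d$ be the size of the chosen subset in group $d$, minus half the size of that group. This identifies the product with a box as in Lemma B.4. Hamming distance becomes $\ell_1$ distance, because the sets in each chain are nested. The two weight constraints become $\sum_d d\,u_d=\pm\frac12$.

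By negation, the two slices of each box have the same size. The two conditional laws therefore assign the same probability to each box. Sample a common box and apply Lemma B.4 within it. The expected Hamming distance is at most $4k(k+1)D$, which is at most $8D^3$ because $1\le k\le D$. ∎
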